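\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\E{{\mathbb E}}
\def\hE{\widehat{\mathbb E}}
\def\prob{{\mathbb P}}
\def\rlr{{\sf Rlr}}
\def\eC{\widehat{C}}
\def\hg{\hat{g}}
\def\ux{\underline{x}}
\def\atanh{\operatorname{atanh}}
\def\psucc{{\rm P}_{\rm succ}}
\def\psgn{{\rm P}_{\rm sgn}}
\def\one{{\bf 1}}

\title{A short proof that regularized logistic regression\\ fails at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento and Montanari showed that $\ell_1$-regularized logistic regression
fails to learn some Ising models of maximum degree $\Delta$ once the coupling
exceeds $K/\Delta$, for every `reasonable' regularization parameter.
We give an elementary proof, based on Chebyshev's association inequality and
two explicit correlations on the graph $K_{2,\Delta}$. It yields $K=2$, needs
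no assumption on the regularization, and bounds the success probability by a
quantity exponentially small in the number of variables, uniformly in the
number of samples. A separate short argument treats random regular graphs.
\end{abstract}

\section{Introduction and main results}

Let $G=(V,E)$ be a simple graph on $p$ vertices and let $\theta>0$. The
\emph{ferromagnetic Ising model} assigns to $\ux\in\{+1,-1\}^V$ the probability
\begin{equation}
\mu_{G,\theta}(\ux)=\frac{1}{Z_{G,\theta}}
\exp\Big\{\theta\sum_{(i,j)\in E}x_ix_j\Big\}\,.
\end{equation}
Structural learning is the task of \emph{recovering $G$ from $n$ independent
samples of $\mu_{G,\theta}$}. For a fixed $\delta\in(0,1)$, the sample
complexity $n_{\sf Alg}(G,\theta)$ of an algorithm is the least $n$ at which it
returns $G$ with probability at least $1-\delta$. It is infinite if there is no
such $n$.

We study the algorithm $\rlr(\lambda)$ of Ravikumar, Wainwright and Lafferty
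\cite{RWL}, in the form given in \cite{BM}. Write $\hE$ for the average over
the samples. For $r\in V$ and $w\in\mathbb R^{V\setminus r}$, put
$w\cdot X=\sum_{j\ne r}w_jX_j$. The negative conditional log-likelihood of
$X_r$ is
\[
L_r(w)=\hE\big[\log(2\cosh(w\cdot X))-X_r\,(w\cdot X)\big]\,.
\]

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Regularized Logistic Regression}( samples, $\lambda>0$ )}\\
\hline
1: & For each $r\in V$, let $\hat\theta_{r,\cdot}$ minimize $L_r(w)+\lambda\|w\|_1$;\\
2: & Return the graph that joins $r$ and $j$ whenever $\hat\theta_{rj}>0$.\\
\hline
\end{tabular}
\end{center}

If the minimizer is not unique, we take the one of least Euclidean norm. Let
$\psucc$ be the probability that the output is $G$. The proofs in \cite{BM}
work with a slightly different notion, \emph{signed recovery}: at every $r$,
some minimizer is positive on the neighborhood $\partial r$ and zero
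elsewhere. This notion involves no tie-breaking. We call its probability
$\psgn$, and we will bound both probabilities.

\subsection{A toy example: two vertices}\label{sec:toy}

For $p=2$ the objective at either vertex is
$\log(2\cosh w)-\eC w+\lambda|w|$, where $\eC=\hE[X_1X_2]$. Hence an edge is
returned exactly when $\eC>\lambda$. Now $\eC$ is an average of $n$ i.i.d.\
signs, of mean $\tanh\theta$ if the edge is present and of mean $0$ otherwise.
So the single edge $K_2$ is often missed if $\lambda\ge\tanh\theta$, and the
edgeless pair $\overline K_2$ is often joined if $\lambda$ is of order
$n^{-1/2}$ or smaller.

It remains to find one graph that defeats all intermediate values of $\lambda$.
We use the complete bipartite graph $K_{2,\Delta}$, in which two non-adjacent
`hubs' share $\Delta$ neighbors. The regression at one hub will select the
other hub.

\subsection{Failure for every regularization parameter}

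Let $\Gamma_p$ be the disjoint union of $m=\lfloor p/(\Delta+6)\rfloor$ copies
of each of $K_2$, $\overline K_2$ and $K_{2,\Delta}$, completed to $p$ vertices
by isolated ones. Its degrees are at most $\Delta$.

\begin{thm}\label{th:main}
Let $\Delta>3$ and $\theta>2/\Delta$. There is $c=c(\Delta,\theta)>0$ such
that, for all $p$, all $n\ge1$ and all $\lambda>0$, on the graph $\Gamma_p$,
\[
\max(\psucc,\psgn)\le e^{-c\lfloor p/(\Delta+6)\rfloor}\,.
\]
In particular, for $p$ large enough, $n_{\rlr(\lambda)}(\Gamma_p,\theta)=\infty$
however $\lambda$ is chosen as a function of $n,p,\Delta,\theta$.\footnote{The
proof also covers $\lambda=0$, if the absence of a minimizer counts as a
failure.}
\end{thm}

This contains the main theorem of Bento and Montanari \cite[Theorem 1.6]{BM}.
There the constant $2$ is an unspecified $K$, and $\lambda$ must be
\emph{reasonable}. This means that $(i)$ the algorithm recovers, with
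probability above $1/2$, a star with $\Delta$ leaves completed by isolated
vertices, and $(ii)$ $\lambda$ is bounded by a fixed sequence that vanishes as
$n\to\infty$.

The proof in \cite{BM} expands $L_r$ around the true parameters and perturbs
the inverse Hessian, to show that an incoherence condition like that of Zhao
and Yu \cite{ZY} is necessary. It then refutes this condition on random regular
graphs, using the local limit of the Ising measure \cite{DM} and a long
computation on the tree. Our proof of Theorem \ref{th:main} has none of these
steps. Its key point is that, on $K_{2,\Delta}$, Chebyshev's inequality
compares logistic regression directly with linear regression, with no need for
$\lambda$ to be small. Only two pair correlations are then left to compute.

The graph $K_{2,\Delta}$ is a known obstacle. Netrapalli et al.\ \cite{NBSS}
used it against a greedy algorithm. The closest earlier work is the long
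version \cite{BMlong} of \cite{BM}. It already states that $\rlr(\lambda)$
fails on $K_{2,\Delta}$ for all $\lambda$ when $\theta$ is large enough, and
treats this example in an appendix.\footnote{As we recall it, that appendix
also places the threshold at order $1/\Delta$, by an argument that relies on
numerical evaluation and is offered as a sketch. Nothing below depends on it.}
The choice of example is therefore not ours, nor is the use of isolated
vertices to exclude small $\lambda$ \cite[Lemma 3.2]{BM}. Our contribution is
the proof, with its uniformity in $n$ and $\lambda$. The failure belongs to the
algorithm rather than to the graphs: logistic regression followed by
thresholding of small coefficients learns every bounded-degree Ising model
\cite{LVMC,WSD}.

After their theorem, Bento and Montanari add that random regular graphs serve
as examples. This complement also has a short proof. As in their argument,
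success means signed recovery, and condition $(i)$ is imposed at the values of
$n$ and $p$ under consideration.

\begin{thm}\label{th:regular}
Let $\Delta>3$ and $\theta>10/\Delta$, and let $G$ be a uniformly random
$\Delta$-regular graph on $p$ vertices. For any $n=n(p)$ and any reasonable
$\lambda$, we have $\psgn\to0$ in probability as $p\to\infty$.
\end{thm}

For this statement only, we quote the local limit of the Ising measure, as
\cite{BM} does. The computation on the tree reduces to the sign of one
covariance. We do not rederive the asymptotics of the exact threshold given in
\cite[Lemma 3.3]{BM}.

\section{Proofs}

Fix a vertex $r$. Set $S=\partial r$ and $H=\sum_{i\in S}X_i$, and let $\one_S$
be the indicator vector of $S$. Given all other spins, $X_r$ has mean
$\tanh\theta H$. The negative gradient of $L_r$ and its expectation are
\[
\hg_j(w)=\hE\big[X_j(X_r-\tanh(w\cdot X))\big]\,,\qquad
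g_j(w)=\E\big[X_j(\tanh\theta H-\tanh(w\cdot X))\big]\,.
\]
Every minimizer $w$ at $r$ satisfies the optimality conditions
\begin{equation}\label{eq:kkt}
\hg_j(w)\le\lambda\ \text{ for all } j\,,\qquad
\hg_j(w)=\lambda\ \text{ if } w_j>0\,.
\end{equation}
Given samples from the Ising model on a graph $B$, call $B$ \emph{bad} if no
choice of minimizers makes $\rlr(\lambda)$ return $B$. Let $f(B)$ be the
probability of this event. It depends on $n$, $\lambda$ and $\theta$.

\subsection{Proof of Theorem \ref{th:main}}

Assume $\Delta\ge4$ and $\theta>2/\Delta$. The first lemma is the core of the
proof. With infinitely many samples, the best fit that uses only the true
neighbors violates \eqref{eq:kkt} at the other hub.

\begin{lemma}\label{lem:pop}
Let $G=K_{2,\Delta}$, with hubs $r,r'$. There is
$\gamma=\gamma(\Delta,\theta)>1$ with the following property. For every
$\lambda\le\tanh\theta$, some $u=a\one_S$ with $a\in[0,\theta]$ satisfies
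\[
g_i(u)=\lambda\ \text{ for all } i\in S\,,\qquad g_{r'}(u)\ge\gamma\lambda\,.
\]
\end{lemma}

The violation survives sampling noise that is small compared with $\lambda$.

\begin{lemma}\label{lem:sample}
There is $A=A(\Delta,\theta)$ such that
$f(K_{2,\Delta})\ge1-A/(\lambda\sqrt n)$ whenever $0<\lambda\le\tanh\theta$.
\end{lemma}

Finally, errors on disjoint pieces accumulate, although each regression sees
all the variables.

\begin{lemma}\label{lem:blocks}
If $G$ is the disjoint union of graphs $B_1,\dots,B_N$, then
$\max(\psucc,\psgn)\le\exp\{-\frac14\sum_k f(B_k)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $t_n=\min(\tanh\theta,\,2A/\sqrt n)$. By Section \ref{sec:toy} and
Lemma \ref{lem:sample},
\begin{align*}
f(\overline K_2)&\ge\prob_{\overline K_2}\{\eC\ge t_n\}
&&\text{if }\lambda<t_n\,,\\
f(K_{2,\Delta})&\ge 1/2
&&\text{if }t_n\le\lambda<\tanh\theta\,,\\
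f(K_2)&\ge\prob_{K_2}\{\eC\le\tanh\theta\}
&&\text{if }\lambda\ge\tanh\theta\,.
\end{align*}
The right-hand sides do not depend on $\lambda$. They are positive for each
$n$, and have positive limits by the central limit theorem. They are therefore
bounded below by some $c_0(\Delta,\theta)>0$. Since $\Gamma_p$ contains $m$
copies of each of the three graphs, Lemma \ref{lem:blocks} gives the bound
$e^{-c_0m/4}$.
\end{proof}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
Let $s=\tanh2\theta$ and $q=\prob\{X_r=X_{r'}\}$. Summing over the spins in $S$
gives $1/q=1+(\cosh2\theta)^{-\Delta}$. Given the hubs, these spins are
independent, with mean $sX_r$ if the hubs agree and mean $0$ otherwise. Thus
$\E[X_rX_i]=qs$ and $\E[X_iX_k]=qs^2$ for distinct $i,k\in S$. Define
\[
\gamma=\frac{\Delta\,\E[X_rH]}{\E[H^2]}
=\frac{\Delta s}{1+(\Delta-1)s^2+(1-s^2)^{\Delta/2}}\,.
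\]
(This is the incoherence parameter of \cite{ZY} for linear regression.)
By concavity of $\tanh$, we have
$(\Delta-1)s>(\Delta-1)\frac4\Delta\tanh1>\frac94$. Also
$(1+s)(1-s^2)\le1+s-s^2\le\frac54$. Hence
\[
\Delta s-1-(\Delta-1)s^2=(1-s)\big((\Delta-1)s-1\big)
>\tfrac54(1-s)\ge(1-s^2)^2\ge(1-s^2)^{\Delta/2},
\]
which says that $\gamma>1$.

Take $u=a\one_S$ and put $R(y)=\tanh\theta y-\tanh ay$. The spins in $S$ are
exchangeable, and $\E[X_{r'}\,|\,X_S]=\tanh\theta H$. Therefore
\[
g_i(u)=\frac1\Delta\E[H\,R(H)]\quad(i\in S)\,,\qquad
g_{r'}(u)=\E[\tanh(\theta H)\,R(H)]\,.
\]
The first quantity vanishes at $a=\theta$. At $a=0$ it equals
$qs\ge s/(1+1/\cosh2\theta)=\tanh\theta$. By continuity it equals $\lambda$ for
some $a\in[0,\theta]$, which we fix.

Both of the functions
\[
\frac{\tanh\theta y}{y}=\int_0^\theta\frac{dt}{\cosh^2ty}\,,\qquad
\frac{R(y)}{y}=\int_a^\theta\frac{dt}{\cosh^2ty}
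\]
are non-increasing functions of $|y|$. Chebyshev's association inequality says
that two non-increasing functions of one real random variable have
non-negative covariance. Apply it to $|H|$, under the law reweighted by
$H^2/\E[H^2]$. This gives
\[
g_{r'}(u)\ge\frac{\E[H\tanh\theta H]\;\E[H\,R(H)]}{\E[H^2]}=\gamma\lambda\,.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $\mu$ and $\hat\mu$ be the true and empirical laws of the $\Delta+2$ spins,
and let $\eta=\sum_x|\hat\mu(x)-\mu(x)|$. For all $j$ and $w$,
\begin{equation}\label{eq:noise}
|\hg_j(w)-g_j(w)|\le2\eta\,,\qquad\text{and}\qquad
\E\,\eta\le\sum_x\sqrt{\mu(x)/n}\le\sqrt{2^{\Delta+2}/n}\,.
\end{equation}
Put $\kappa=\min_x\mu(x)/\cosh^2(\Delta\theta+1)$. If $\|u\|_1\le\Delta\theta$
and $d=\|w-u\|_1$, then
\begin{align}
(g(u)-g(w))\cdot(w-u)
&=\E\big[(\tanh(w\cdot X)-\tanh(u\cdot X))\,(w\cdot X-u\cdot X)\big]\nonumber\\
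&\ge\kappa\,d\min(d,1)\,.\label{eq:convex}
\end{align}
Indeed, the integrand is non-negative, and the lower bound is supplied by a
single configuration $x$ with $w\cdot x-u\cdot x=d$.

Now take $u$ from Lemma \ref{lem:pop}, and suppose that $K_{2,\Delta}$ is not
bad. Then some minimizer $w$ at $r$ has $w_{r'}\le0$. We claim that
\[
(g(u)-\hg(w))\cdot(w-u)\le0\,.
\]
By \eqref{eq:kkt}, every coordinate of the first factor is non-negative. If
$w_j-u_j>0$, then $w_j>0$ and $j\in S$, so coordinate $j$ of the first factor
is $\lambda-\lambda=0$. This proves the claim.

Together with \eqref{eq:noise} and \eqref{eq:convex}, the claim gives
$\kappa\min(d,1)\le2\eta$. Since $|\tanh y-\tanh z|\le2\min(|y-z|,1)$, we obtain
\[
\gamma\lambda\le g_{r'}(u)\le g_{r'}(w)+2\min(d,1)\le\lambda+(2+4/\kappa)\,\eta\,.
\]
So $\eta\ge(\gamma-1)\lambda/(2+4/\kappa)$. By Markov's inequality and
\eqref{eq:noise}, this has probability at most $A/(\lambda\sqrt n)$, with
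$A=2^{1+\Delta/2}(2+4/\kappa)/(\gamma-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Let $M$ be the number of blocks $B_k$ that are bad for their own part of the
samples. The blocks are independent, so
\[
\E\,2^{-M/2}=\prod_k\big(1-(1-2^{-1/2})f(B_k)\big)
\le\exp\Big\{-\frac14\sum_kf(B_k)\Big\}\,.
\]
A minimizer at $r\in B_k$ that vanishes outside $B_k$ is also a minimizer for
$B_k$ alone. Hence $\psgn\le\prob\{M=0\}\le\E\,2^{-M/2}$.

To bound $\psucc$, draw independent fair signs $\sigma_1,\dots,\sigma_N$, and
multiply the spins of $B_k$ by $\sigma_k$ in every sample. This preserves the
law of the samples and the set of bad blocks. For $r\in B_k$ and $j\in B_l$, it
multiplies $\hat\theta_{rj}$ by $\sigma_k\sigma_l$. It suffices to show that,
for fixed samples, at most a fraction $2^{-M/2}$ of the sign vectors lead to
success.

We may assume that one of them does and, after applying it, that it is
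$\sigma\equiv1$. Each bad block $B_k$ then has a coefficient
$\hat\theta_{rj}\neq0$ with $r\in B_k$, $j\in B_l$ and $l\ne k$, since
otherwise $B_k$ would be recovered alone. This coefficient is negative, so
success at $\sigma$ requires $\sigma_k=\sigma_l$. These equalities group at
least $M$ indices into classes of size at least $2$. The signs agree on a class
of size $t\ge2$ with probability $2^{1-t}\le2^{-t/2}$, independently across
classes. The bound follows.
\end{proof}

The proof of Theorem \ref{th:main} is now complete.

\subsection{Random regular graphs: proof of Theorem \ref{th:regular}}

Let $\nu_+$ and $\nu_-$ be the plus and minus Ising measures on the infinite
$\Delta$-regular tree, and write $\E_+$ for expectation under $\nu_+$. Let $h$
be the largest solution of
\begin{equation}\label{eq:h}
h=(\Delta-1)\atanh(\tanh\theta\tanh h)
=\frac{\Delta-1}{2}\int_{h-\theta}^{h+\theta}\tanh t\,dt\,.
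\end{equation}
The measure $\nu_+$ is invariant under automorphisms. On a finite subtree it is
the Ising measure with an external field $h/(\Delta-1)$ for each missing edge
at a vertex \cite[Chapter 12]{Georgii}.

We use the following theorem of Montanari, Mossel and Sly
\cite[Theorem 2.4(I)]{MMS}. \emph{Suppose that $(\Delta-1)\tanh\theta>1$, and
that the $\Delta$-regular graphs $G_p$ converge locally to the tree. Fix
$t$ and $\epsilon>0$. Then, for all but $o(p)$ vertices, the ball of radius $t$
is a tree, and the law of its spins is within $\epsilon$ in total variation of
their law under $(\nu_++\nu_-)/2$.} The condition on $\theta$ holds here, since
$(\Delta-1)\tanh(4/\Delta)>9/4$.

On the tree, let $r$ be the root, with $S=\{1,\dots,\Delta\}$, and let $j\ne r$
be a neighbor of $1$. Put $\varphi(y)=y/\cosh^2\theta y$.

\begin{lemma}\label{lem:tree}
If $\Delta\ge4$ and $\theta>10/\Delta$, then
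$\E_+[X_j\varphi(H)]>\E_+[X_1\varphi(H)]>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:regular}]
The star in condition $(i)$ comes with $p/2-O(1)$ disjoint copies of
$\overline K_2$. By Lemma \ref{lem:blocks}, condition $(i)$ therefore forces
$\prob_{\overline K_2}\{\eC>\lambda\}\to0$. It also forces $\lambda<1$, since
otherwise the only minimizer is $0$. Hence $n\to\infty$ and, by the central
limit theorem, $\lambda\sqrt n\to\infty$. Condition $(ii)$ gives $\lambda\to0$.

Random regular graphs converge locally to the tree in probability. Passing to
subsequences, it suffices to treat a deterministic, locally convergent
sequence. Choose $r$ and $j$ so that the law of the $\Delta+2$ spins
$(X_r,X_S,X_j)$ converges to their law under $(\nu_++\nu_-)/2$, and define
$\eta$ for these spins. For vectors supported on $S$ and coordinates in
$S\cup\{j\}$, the bounds \eqref{eq:noise} and \eqref{eq:convex} still hold,
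with $\kappa$ bounded away from $0$. In particular, for some $\epsilon_p\to0$,
we have $\eta\le\epsilon_p\lambda$ with probability tending to $1$.

Suppose that, for infinitely many $p$, some samples with
$\eta\le\epsilon_p\lambda$ admit a minimizer $w$ at $r$ that is positive on $S$
and zero elsewhere. By \eqref{eq:kkt}, $g_i(w)/\lambda\to1$ for $i\in S$. Since
$g(\theta\one_S)=0$ and $\lambda\to0$, inequality \eqref{eq:convex} gives
$w_i\to\theta$ for $i\in S$. By the mean value theorem, for $k\in S\cup\{j\}$,
\[
g_k(w)=\sum_{i\in S}(Q_{ki}+o(1))(\theta-w_i)\,,\qquad
Q_{ki}=\E_+\big[X_kX_i/\cosh^2\theta H\big]\,.
\]
Here we used that $\nu_+$ and $\nu_-$ agree on even functions. The matrix
$Q_{SS}$ is positive definite, and its rows all sum to
$\rho=\E_+[X_1\varphi(H)]$. Thus $(\theta-w_i)/\lambda\to1/\rho$, and
$\hg_j(w)/\lambda\to\E_+[X_j\varphi(H)]/\rho$. This limit exceeds $1$ by
Lemma \ref{lem:tree}, contradicting \eqref{eq:kkt}.
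\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
By symmetry, $\E_+[X_1\varphi(H)]=\E_+[H\varphi(H)]/\Delta>0$. Next,
$\E_+[X_j\,|\,X_S]=\tanh(h+\theta X_1)$ is an affine function of $X_1$, of
slope $\beta<1$. Since $X_j$ and $X_1$ have the same mean,
\[
\E_+[(X_j-X_1)\varphi(H)]=-(1-\beta)\,{\rm Cov}_+(X_1,\varphi(H))\,.
\]
We must show that this covariance is negative.

The law of $X_S$ is proportional to $e^{hH}\cosh\theta H$. Let $T$ be a sum of
$\Delta-1$ independent signs of mean $\tanh h$, and put
$\psi(y)=y/\cosh\theta y$. Then
\[
\E_+[\varphi(H)\,|\,X_1=\pm1]=N_\pm/D_\pm\,,\qquad
N_\pm=\E\,\psi(T\pm1)\,,\quad D_\pm=\E\cosh(\theta(T\pm1))\,.
\]
A sum of such signs takes a value $y>0$ at least as often as $-y$. Applied to
$T$, this gives $D_+-D_-=2\sinh\theta\;\E\sinh\theta T\ge0$. Applied to a sum
of $\Delta$ signs, it shows that a convex combination of $N_+$ and $N_-$ is
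non-negative. It thus suffices to prove $N_->N_+$, for then $N_-\ge0$ and
$N_+/D_+<N_-/D_+\le N_-/D_-$.

Our assumptions give
\begin{equation}\label{eq:ten}
\theta\big(\tfrac34(\Delta-1)-1\big)\ge\tfrac5{16}\,\theta\Delta>3\,.
\end{equation}
The right-hand side of \eqref{eq:h} is a bounded function of $h$. At
$h=\theta+1$ it is at least $(\Delta-1)\theta\tanh1$, which exceeds $\theta+1$
by \eqref{eq:ten}. So the largest solution satisfies $h>\theta+1$, and
$\tanh(h-\theta)>3/4$.

With $z=\theta y$, we have
\[
-\psi'(y)=\frac{z\tanh z-1}{\cosh z}\ge(z-3)e^{-z}\,.
\]
For $z\le0$, the fraction is at least $-1$ and the right-hand side is at most
$-3$. For $z\ge0$, use $z\tanh z\ge\max(z-1,0)$ and
$e^{-z}\le1/\cosh z\le2e^{-z}$. Let $Y=T+U$, where $U$ is independent of $T$
and uniform on $[-1,1]$. Then
\[
N_--N_+=-2\,\E\,\psi'(Y)\ge2\,\E\big[(\theta Y-3)e^{-\theta Y}\big]\,.
\]
Under the law reweighted by $e^{-\theta Y}$, each sign in $T$ has mean
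$\tanh(h-\theta)>3/4$, and $U\ge-1$. By \eqref{eq:ten}, $\theta Y$ then has
mean larger than $3$. Hence $N_->N_+$.
\end{proof}

\end{document}
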